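\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\sI}{\sigma_{\mathbb{I}}}
\newcommand{\sII}{\sigma_{\mathbb{II}}}
\newcommand{\Lsp}{\Lambda_{\rm sp}}
\newcommand{\LM}{\Lambda_{\rm M}}

\begin{document}

\title{Hysteresis in arbitrary undirected networks with nonlinear excitable nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ excitable nodes whose transfer function grows like $u^{1+\beta}$, $\beta>0$, and then saturates. On random graphs, mean-field theory predicts two critical couplings: $\sII$, where activity can first persist, and $\sI$, where one excited node can start it. We define both for the most favorable initial state. For the stochastic dynamics with a refractory period, on every undirected network with nonnegative weights, we prove that $\sI/\sII\ge N^{-o(1)}K^{\beta/(1+\beta)}$. Here $K$ is an effective degree, obtained from a nonlinear version of the largest eigenvalue. If the network is bipartite or the refractory period is removed, we also prove $\sI/\sII\le N^{o(1)}K^{(1+\beta)/(2+\beta)}$. Both exponents are optimal. In these two settings, when $K$ exceeds a power of $\log N$, the coupling $\sII$ lies asymptotically between a spinodal point and a Maxwell point given by variational formulas, and neither bound can be improved. On Chung--Lu networks with degree exponent $2<\gamma<3$ and structural cutoff, the hysteresis loop is polynomially wide exactly when $\gamma<3-1/(2+\beta)$, with or without the refractory period.
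\end{abstract}

\keywords{complex networks, excitable nodes, hysteresis, nonlinear transfer function}
\maketitle

Networks of excitable nodes are used to describe neuronal avalanches~\cite{beggs}, sensory processing~\cite{kc} and recurrent epidemics~\cite{rmp}. In each setting one wants to read two things from the network: the coupling at which activity becomes self-sustained, and whether it appears gradually or with a jump and hysteresis. When the firing probability is linear in small inputs, the analysis of the Kinouchi--Copelli model by Larremore, Shew and Restrepo~\cite{lsr} answers both questions on locally tree-like networks. It predicts a continuous transition at $\lambda=1$, where $\lambda$ is the largest eigenvalue of the weighted adjacency matrix.

Rahimi-Majd, Restrepo and Najafi~\cite{rrn} asked what remains of this picture when the transfer function behaves like $u^{1+\beta}$ with $\beta>0$. Using simulations and mean-field (MF) arguments on directed Erd\H{o}s--R\'enyi networks, they found a first order transition that depends on the initial state. A macroscopic seed (their case $\mathbb{II}$) survives at a finite $\lambda$, while their MF theory for a single seed (case $\mathbb{I}$) requires
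\begin{equation}
\lambda\propto\langle k\rangle^{\beta/(1+\beta)},
\label{eq:mf}
\end{equation}
with $\langle k\rangle$ the mean degree. On the rigorous side, $\lambda$ gives sufficient conditions for extinction of linear epidemics~\cite{gmt} and of nonlinear ones that admit a linear bound~\cite{hdk}. Chatterjee and Durrett~\cite{cd} proved a first order transition for threshold contact processes on random regular graphs. Friedrich et al.~\cite{fgkkp} located, up to logarithms, the threshold of a continuous-time epidemic with power-law infection rate on cliques and on stars. We know of no result that decides, for a general network, whether the two thresholds of Ref.~\cite{rrn} separate.

Here we show that on undirected networks this separation is controlled by one number, an effective degree $K$. Equation~(\ref{eq:mf}) becomes a lower bound on every such network, with no assumption of randomness, homogeneity or tree-likeness. The results concern the stochastic process itself, and all proofs are in the Supplemental Material (SM).

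The network is a symmetric nonnegative $N\times N$ matrix $W\neq0$ with zero diagonal, and $A=\sigma W$, where $\sigma$ is the coupling. Node $i$ is excited ($x_i=1$) or at rest ($x_i=0$). Given the past, the nodes update independently with
\begin{equation}
P\big(x_i(t+1)=1\big)=\big(1-x_i(t)\big)\,h\Big(\sum_jA_{ij}x_j(t)\Big).
\label{eq:model}
\end{equation}
We call this the \emph{refractory} dynamics. The \emph{free} dynamics omits the factor $1-x_i(t)$. A statement applies to both unless we say otherwise. We assume that $h$ is continuous, increases strictly from $h(0)=0$ to $h(u_*)=1$, and equals $1$ beyond $u_*$. We also assume that $h(u)/u^{1+\beta}$ has a finite positive limit as $u\to0$, for some $\beta>0$. This covers $\min(1,u^{1+\beta})$ and the functions $h_\beta$, $0<\beta<\infty$, of Ref.~\cite{rrn}. Constants $C,c>0$ depend only on $h$, and on $\delta$ or $\gamma$ where these appear. All statements hold for large $N$, uniformly over networks.

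Let $T=\lfloor e^{\log^2N}\rfloor$. An initial state is \emph{sustained} if $x(T)\ne0$ with probability at least $1-1/N$. It \emph{dies quickly} if the activity vanishes within $C\log N$ steps with probability at least $1-1/N$. Let $\sigma_n$ be the infimum of the couplings at which some state with at most $n$ excited nodes is sustained, and put $\sI=\sigma_1$ and $\sII=\sigma_N$. These are the two ends of the hysteresis loop. The seeds are placed optimally, since on a heterogeneous network a random seed may miss the part that supports activity.

With $p=2+\beta$ and $q=(2+\beta)/(1+\beta)$, define
\begin{equation}
\Lambda(A)=\sup_{0\ne y\in[0,1]^N}\frac{y^{\top}Ay}{\sum_iy_i^{\,q}},\qquad
\omega(A)=\max_i\Big(\sum_jA_{ij}^{\,p}\Big)^{1/p},\qquad
K=\Big(\frac{\Lambda}{\omega}\Big)^{q}.
\end{equation}
For $q=2$ (linear nodes) the first formula gives $\lambda$. For $q=1$ (deterministic nodes) it gives the largest mean weighted degree of a subnetwork. The number $\omega$ measures the strongest star. The effective degree $K\ge1$ does not depend on $\sigma$. A $k$-regular graph with equal weights has $\Lambda=\lambda$ and $K=k$.

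\begin{theorem}[Hysteresis]\label{thm:hyst}
Let $W$ be any network as above, and write $\Lambda=\Lambda(W)$.

(a) If $\sigma\Lambda\le(\log N)^{-C}\max(1,K/n)^{\beta/(1+\beta)}$, every state with at most $n$ excited nodes dies quickly.

(b) $\sII\Lambda\le\exp\big(C\sqrt{\log N\log\log N}\big)$.

(c) If $W$ is bipartite or the dynamics is free, then $\sII\Lambda\le(\log N)^C$ and $\sI\Lambda\le(\log N)^CK^{(1+\beta)/(2+\beta)}$.
\end{theorem}

Parts (a) and (b) give, on every undirected network,
\begin{equation}
\sI/\sII\ \ge\ N^{-o(1)}K^{\beta/(1+\beta)}.
\end{equation}
They also give a gap: at couplings up to $2\sII$, activity that falls below $KN^{-o(1)}$ excited nodes dies quickly. In the settings of (c),
\begin{equation}
(\log N)^{-C}K^{\frac{\beta}{1+\beta}}\ \le\ \frac{\sI}{\sII}\ \le\ (\log N)^{C}K^{\frac{1+\beta}{2+\beta}}.
\label{eq:loop}
\end{equation}
There the loop is polynomially wide if and only if $K$ is polynomially large, that is, if and only if every star is much weaker than the network as a whole.

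When no star is close to critical, the jump can be located without logarithmic losses. Let $g:[0,1]\to[0,u_*]$ be the inverse of $h$, let $G(y)=\int_0^yg$, and define, with suprema over $0\ne y\in[0,1]^N$,
\begin{equation}
\Lsp(A)=\sup_y\frac{y^\top Ay}{\sum_iy_i\,g(y_i)},\qquad
\LM(A)=\sup_y\frac{y^\top Ay}{2\sum_iG(y_i)}.
\end{equation}
Both are within constant factors of $\Lambda$. On a regular network, $\Lsp=1$ is the spinodal (saddle-node) point of the map $s\mapsto h(\lambda s)$, and $\LM=1$ is its Maxwell (equal-area) point.

\begin{theorem}[Location of the jump]\label{thm:window}
Fix $\delta\in(0,1/2]$ and suppose that $\omega(A)\le(\log N)^{-C}$.

(a) If $\Lsp(A)\le1-\delta$, every state dies quickly.

(b) If $\LM(A)\ge1+\delta$, and $A$ is bipartite or the dynamics is free, some state is sustained.
\end{theorem}

For $h=\min(1,u^{1+\beta})$ we have $\Lsp=\Lambda$ and $\LM=q\Lambda/2$. So in the settings of (b), whenever $K\ge(\log N)^C$,
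\begin{equation}
1-o(1)\ \le\ \sII\,\Lambda(W)\ \le\ \frac{2+2\beta}{2+\beta}+o(1).
\end{equation}
The two ends differ by less than a factor of two, and as $\beta\to0$ both formally reduce to $\lambda=1$. The exponents and constants in these results are the best possible.

\begin{proposition}\label{prop:opt}
(a) On every unweighted graph with all degrees in $[k,2k]$, $\sII$ is of order $1/k$, and $\sI=k^{-1/(1+\beta)}$ up to powers of $\log N$. This proves the law (\ref{eq:mf}) on these graphs, up to logarithms, and attains the lower exponent in (\ref{eq:loop}). The upper exponent is attained by bipartite networks in which $K$ is a positive power of $N$.

(b) For every $\delta>0$ there are arbitrarily large bipartite networks with $\omega=O(N^{-1/q})$ and $\Lsp=1+\delta$ on which some state is sustained. There are others with $\omega=O(N^{-1/q})$ and $\LM\ge1-\delta$ on which every state dies quickly.

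(c) There are arbitrarily large bipartite networks with $\omega(A)\le\Lambda(A)\le(\log N)^{-c}$ on which a single excited node is sustained.
\end{proposition}

By (c), a power of $\log N$ is needed in Theorem~\ref{thm:hyst}(a), and the hypothesis of Theorem~\ref{thm:window}(a) cannot be weakened to $\omega\to0$.

As an application, take the Chung--Lu network in which $i$ and $j$ are linked independently with probability $w_iw_j/N$, where $w_i=\min\{\sqrt N,(N/i)^{1/(\gamma-1)}\}$ and $2<\gamma<3$.

\begin{corollary}\label{cor:sf}
Let $\gamma_c=3-1/(2+\beta)$. With probability tending to one, and for both dynamics, $\sI/\sII\ge N^{c}$ if $\gamma<\gamma_c$, and $\sI/\sII\le(\log N)^C$ if $\gamma\ge\gamma_c$.
\end{corollary}

At $\beta=0$ the formula gives the known crossover $\gamma=5/2$ between activation by the dense core and activation by the largest hub~\cite{clv,cps}. For nonlinear nodes this crossover moves, and it decides whether there is a wide hysteresis loop.

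The main difficulty is that the node-level MF iteration $y\mapsto h(Ay)$ is not an upper bound for the process. A node that fires with small probability $y$ excites a neighbor with probability about $yh(A_{ij})$, which is much larger than $h(yA_{ij})$. In Proposition~\ref{prop:opt}(c) the iteration tends to zero although the activity persists. We prove that every input is either at most slightly above a deterministic value or dominated, up to logarithms, by the expected descendants of one earlier firing. This bounds the process by the MF iteration plus a linear term with memory. An interpolation inequality bounds that term, up to logarithms, by $\Lambda(A)^{1+\beta}K^{-\beta}$, which takes the place of the branching ratio of Ref.~\cite{rrn}.

Several ingredients have precedents. Controlling a martingale through conditional influences is in the spirit of Kim and Vu~\cite{kv}. Splitting a symmetric matrix into oriented halves, and comparing norms with set densities dyadically, are known for $\lambda$~\cite{hayes,bl}. The functional behind $\LM$ is the energy of symmetric analog networks~\cite{mw}, and the second example in Proposition~\ref{prop:opt}(b) is an instance of threshold saturation~\cite{yedla}. The pruning in Lemma~\ref{lem:surv} is a standard densest-subgraph argument~\cite{vbk}.

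In summary, for nonlinear excitable nodes on an undirected network, $\Lambda$ sets the scale at which activity can persist, and a polynomially large $K$ forces a gap and a wide hysteresis loop. Two questions remain open. We have not proved Theorems~\ref{thm:hyst}(c) and~\ref{thm:window}(b) for the refractory dynamics on general non-bipartite networks, where activity of one parity can block activity of the other. The proofs also use the symmetry of $A$, so they do not cover the directed networks simulated in Ref.~\cite{rrn}.

\newpage
\setcounter{equation}{0}
\renewcommand\theequation{SM\arabic{equation}}
\begin{center}\Large\textbf{Supplemental Material}\end{center}

Put $r=1+\beta$ and $L=\log^3N$. We use repeatedly
\[
\frac1p+\frac1q=1,\qquad rq=p,\qquad q=1+\frac1r,\qquad 1+p\beta=r^2,\qquad
c\min(1,u)^r\le h(u)\le C\min(1,u)^r.
\]
Inequalities and the function $h$ act entrywise on vectors and matrices. We write $Q^{\circ a}$ for an entrywise power, $\|Q\|_s$ for the operator norm on $\ell^s$, $e_j$ for a coordinate vector, and $A(S,S')=1_S^\top A1_{S'}$.

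The dynamics is realized with independent uniform variables $U_i(t)$. Node $i$ fires at time $t+1$ if $U_i(t+1)\le h((Ax(t))_i)$ and, in the refractory case, $x_i(t)=0$. The free dynamics is then monotone in $A$ and in $x(0)$, and it dominates the refractory one.

We use the Chernoff bound in the following form. A sum of independent variables in $[0,\alpha]$ with mean $E$ is below $(1-\epsilon)E$ with probability at most $e^{-\epsilon^2E/(2\alpha)}$.

\section{The nonlinear Rayleigh quotient}

Let $\Gamma(A)=\max A(S,S')\,|S|^{-1/p}|S'|^{-1/q}$, the maximum being over sets with $1\le|S|\le|S'|$.

\begin{lemma}\label{lem:geo}
(a) If $y^\top Ay\le\sum_i\phi(y_i)$ on $[0,1]^N$, then $2y^\top Az\le\sum_i[\phi(y_i)+\phi(z_i)]$ for all $y,z\in[0,1]^N$.

(b) $\omega\le\Lambda$ and $\Gamma\le\Lambda\le C\Gamma\log^2N$.

(c) $A=B+B^\top$ for some $B\ge0$ with $\|B\|_p=\|B^\top\|_q\le\bar\Lambda:=C\Lambda\log^2N$.

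(d) $\|h(Ay)\|_q\le C(\bar\Lambda+\bar\Lambda^r)\|y\|_q$ for $y\in[0,1]^N$.
\end{lemma}

\begin{proof}
By rearrangement,
\[
y_iz_j+y_jz_i\le(y_i\vee z_i)(y_j\vee z_j)+(y_i\wedge z_i)(y_j\wedge z_j).
\]
Summing against $A_{ij}$ gives (a). Now use (a) with $\phi(y)=\Lambda y^q$. The choice $y=e_i$, with any $z\ge0$ of unit $\ell^q$ norm, gives $\omega\le\Lambda$. The choice $y=1_S$, $z=(|S|/|S'|)^{1/q}1_{S'}$ gives $\Gamma\le\Lambda$.

For $B\ge0$, the norm $\|B\|_p$ is the maximum of $\sum B_{ij}a_i^{1/q}d_j^{1/p}$ over probability vectors $a,d$. This expression is linear in $B$ and concave in $(a,d)$. The minimax theorem gives
\[
\min_{B\ge0,\ B+B^\top=A}\|B\|_p=\max_{a,d}\sum_{i<j}A_{ij}\min\big(a_i^{1/q}d_j^{1/p},\,a_j^{1/q}d_i^{1/p}\big).
\]
Put $m_i=(a_i+d_i+1/N)/3$ and $S_k=\{i:2^{-k}<m_i\le2^{1-k}\}$. Then $|S_k|\le2^k$, and $O(\log N)$ of these sets are nonempty. For $k\le l$, the minimum on a link between $S_k$ and $S_l$ is at most $6\cdot2^{-k/p-l/q}$, while $A(S_k,S_l)\le\Gamma2^{k/p+l/q}$. So some $B$ has $\|B\|_p\le C\Gamma\log^2N$, which gives (c).

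On the cube, $\|y\|_p^r\le\|y\|_q$. Hence $y^\top Ay\le2\|B\|_p\|y\|_q\|y\|_p\le2\|B\|_p\|y\|_q^q$, which completes (b). Part (d) follows from $h(Ay)\le C[(By)^{\circ r}+B^\top y]$ and $\|(By)^{\circ r}\|_q=\|By\|_p^r$.
\end{proof}

\begin{lemma}\label{lem:int}
Let $Q\ge0$ have all rows and columns of $\ell^p$ norm at most $\omega_0$, and let $\min(\|Q\|_p,\|Q\|_q)\le\Lambda_0$. Then
\[
\|Q\|_{\ell^q\to\ell^p}\le\Lambda_0^{1/r}\omega_0^{\beta/r},\qquad
\max\big(\|Q^{\circ r}\|_p,\|Q^{\circ r}\|_q\big)\le\Lambda_0^{1/r}\omega_0^{p\beta/r}.
\]
\end{lemma}

\begin{proof}
After transposing we may assume $\|Q\|_p\le\Lambda_0$. Note that $\frac1q=\frac1r\cdot\frac1p+\frac\beta r\cdot1$. The first bound is Riesz--Thorin interpolation between $\ell^p\to\ell^p$ and $\ell^1\to\ell^p$.

For the second, write $Q_{ij}^r=Q_{ij}^{1/r}(Q_{ij}^p)^{\beta/r}$. Suppose $\frac1s=\frac1{rp}+\frac{\beta}{rs'}$. For $y\ge0$, write $y_j=(y_j^{s/p})^{1/r}(y_j^{s/s'})^{\beta/r}$ and apply H\"older's inequality in $j$ and then in $i$. This gives
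\[
\|Q^{\circ r}\|_s\le\|Q\|_p^{1/r}\,\|Q^{\circ p}\|_{s'}^{\beta/r}.
\]
The row and column sums of $Q^{\circ p}$ are at most $\omega_0^p$, so $\|Q^{\circ p}\|_{s'}\le\omega_0^p$ for every $s'\ge1$. Take $(s,s')=(p,p)$ and $(q,1)$.
\end{proof}

\section{Mean field analysis with fluctuations}

Define
\begin{equation}
\mu=2\bar\Lambda^{1/r}\omega^{\beta/r},\qquad b=\mu\,\omega^\beta\le C(\log N)^2\,\Lambda^rK^{-\beta}.
\label{eq:b}
\end{equation}
Lemma~\ref{lem:int}, applied to $B$ and $B^\top$, gives $\|Ay\|_p\le\mu\|y\|_q$. We measure matrices in the submultiplicative norm
\[
\|R\|_*=\max\Big(\|R\|_p,\ \|R\|_q,\ \frac\mu\omega\max_j\|Re_j\|_q\Big).
\]
Let $R\ge0$ and $a=\|R\|_*$, or let $R$ be the identity and $a=1$. The rows of $AR$ have $\ell^p$ norm at most $\omega\|R\|_q\le\omega a$. So do its columns: this is immediate for the identity, and otherwise $\|ARe_j\|_p\le\mu\|Re_j\|_q\le\omega a$. Also $\|BR\|_p$ and $\|B^\top R\|_q$ are at most $\bar\Lambda a$.

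Apply Lemma~\ref{lem:int} to both terms of $(AR)^{\circ r}\le2^\beta[(BR)^{\circ r}+(B^\top R)^{\circ r}]$. Since the columns of $(AR)^{\circ r}$ have $\ell^q$ norm at most $(\omega a)^r$, we obtain
\begin{equation}
\|(AR)^{\circ r}\|_*\le2^\beta\,b\,a^r.
\label{eq:power}
\end{equation}

Now define matrices recursively by
\[
R_0=\mathrm{Id},\qquad M_{n+1}=h(4^nLAR_n),\qquad R_n=\sum_{k=1}^nM_kR_{n-k}.
\]
Informally, $M_n$ bounds the firings attributed directly to one firing $n$ steps earlier, and $R_n$ counts all its descendants at that time.

Let $\kappa=8^{-r/\beta}<1/8$, so that $(8\kappa)^r=\kappa$, and let $\eta=CL^rb$ with $C$ large. If $\eta\le1$, then for all $n\ge1$
\begin{equation}
\|M_n\|_*\le\eta\kappa^n,\qquad\|R_n\|_*\le(2\kappa)^n.
\label{eq:kern}
\end{equation}
Indeed, the bound on $M_1$ follows from (\ref{eq:power}) for the identity. The bounds on $M_1,\dots,M_n$ give the one on $R_n$, which is a sum of products over the $2^{n-1}$ compositions of $n$. Then (\ref{eq:power}) gives $\|M_{n+1}\|_*\le\eta\kappa(8\kappa)^{nr}=\eta\kappa^{n+1}$.

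In particular, every entry of $4^nAR_n$ is at most $\omega$. For $A=0$ we set $\eta=0$, and all $M_n$ vanish.

\begin{lemma}[Domination]\label{lem:dom}
Suppose $\eta\le1$, and fix $\delta\in(0,1/2]$ and a vector $v\ge0$. Let $x(t)\in\{0,1\}^N$ be a process whose coordinates at time $t+1$ are independent given the past, with means at most $v+h(Ax(t))$. Take a deterministic $m(0)\in[0,1]^N$ with $m(0)\ge x(0)$, and let
\begin{equation}
m(t+1)=\min\Big\{1,\ v+h\big((1+\delta)Am(t)\big)+\sum_{k=1}^{t+1}M_k\,m(t+1-k)\Big\}.
\label{eq:m}
\end{equation}
There is an event $\mathcal E$ of probability at least $1-N^{-3}$ such that, for all $t\le T$,
\[
\mathbb E[x(t)1_{\mathcal E}]\le m(t),\qquad\text{and}\qquad
Ax(t)\le\max\{(1+\delta)Am(t),\,L\omega\}\ \text{ on }\mathcal E.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: concentration.} Let $\xi_j$ be independent Bernoulli variables with means $\pi_j$. Let $a\ge0$ be a vector, $\epsilon\in(0,1]$ and $\ell=3\log^2N$. With probability at least $1-Ne^{-\ell}$,
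\begin{equation}
a\cdot\xi\le(1+\epsilon)\,a\cdot\pi+\frac\ell\epsilon\max_ja_j\xi_j.
\label{eq:self}
\end{equation}
To see this, fix one of the at most $N$ positive values $\alpha$ taken by the $a_j$, and let $Y_\alpha=\sum_{a_j\le\alpha}a_j\xi_j$. Since $e^u-1\le(1+\epsilon)u$ on $[0,\epsilon]$,
\[
\mathbb Ee^{\epsilon Y_\alpha/\alpha}\le e^{\epsilon(1+\epsilon)a\cdot\pi/\alpha}.
\]
So $Y_\alpha\le(1+\epsilon)a\cdot\pi+\ell\alpha/\epsilon$ except with probability $e^{-\ell}$. Take a union bound and use $\alpha=\max_ja_j\xi_j$.

\emph{Step 2: forecasts.} Write $z(t+1)=v+h((1+\delta)Am(t))$. For $s\ge0$, put $f_s(t)=x(t)$ when $t\le s$. For $t>s$, put
\[
f_s(t)_i=\begin{cases}1&\text{if }m_i(t)=1,\\[2pt]
\big[z(t)+\sum_{k=1}^tM_kf_s(t-k)\big]_i&\text{otherwise.}\end{cases}
\]
This recursion is affine, with deterministic nonnegative coefficients. The sequence $m$ also satisfies it, so $f_0\le m$.

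For $1\le s\le t$, the sequences $f_s$ and $f_{s-1}$ agree before time $s$ and obey the same recursion after time $s$. Hence
\begin{equation}
f_s(t)=d+R_{t,s}\,x(s),\qquad f_{s-1}(t)=d+R_{t,s}\,f_{s-1}(s),
\label{eq:aff}
\end{equation}
with a common vector $d\ge0$ and a deterministic matrix $0\le R_{t,s}\le R_{t-s}$.

Let $\pi(s)$ be the conditional mean of $x(s)$, and put $\epsilon_n=2^{-n}\delta/10$. Let $\mathcal E_s$ be the event that (\ref{eq:self}) holds for $\xi=x(s)$, for every $t\in[s,T]$ and every row $a$ of $AR_{t,s}$, with $\epsilon=\epsilon_{t-s}$. The event $\mathcal E=\bigcap_{s=1}^T\mathcal E_s$ fails with probability at most $N^2T^2e^{-\ell}\le N^{-3}$.

\emph{Step 3: induction.} We claim that $\pi(t+1)\le f_t(t+1)$ on $\mathcal E_1\cap\dots\cap\mathcal E_t$. Assume this at all earlier times and fix $i$. Put
\[
J_n=\max_j(AR_n)_{ij}\,x_j(t-n),\qquad J=\max_{0\le n<t}4^nJ_n\le\omega,
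\]
with $J=0$ if $t=0$. For $1\le s\le t$ and $n=t-s$, the event $\mathcal E_s$, the bound $\pi(s)\le f_{s-1}(s)$ and (\ref{eq:aff}) give
\[
(Af_s(t))_i\le(1+\epsilon_n)(Af_{s-1}(t))_i+(\ell/\epsilon_n)J_n.
\]
Iterating from $s=t$ down to $s=1$ yields
\[
(Ax(t))_i\le e^{2\epsilon_0}\big[(Am(t))_i+2\ell J/\epsilon_0\big]\le\max\{(1+\delta)(Am(t))_i,\ LJ\}.
\]
For the last step, distinguish whether or not the second term in the bracket exceeds $\epsilon_0$ times the first. This proves the stated bound on the inputs.

By the definition of $M_{n+1}$, we have $h(LJ)\le\sum_{n<t}(M_{n+1}x(t-n))_i$, and the claim follows. Multiplying the claim by the indicator of $\mathcal E_1\cap\dots\cap\mathcal E_t$ and taking expectations gives, by induction, $\mathbb E[x(t+1)1_{\mathcal E_1\cap\dots\cap\mathcal E_t}]\le m(t+1)$.
\end{proof}

Both dynamics satisfy the hypothesis with $v=0$. With $m(0)=x(0)$, the lemma gives
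\begin{equation}
P(x(t)\ne0)\le N^{-3}+N\|m(t)\|_q\qquad(t\le T).
\label{eq:ext}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:window}(a)]
Here $\Lambda\le C$, so the hypothesis on $\omega$ gives $\eta=o(1)$. Let $\phi(y)=yg(y)$ and $\Phi(y)=\sum_i\phi(y_i)$. If $m\in[0,1]^N$ and $z=h((1+\delta)Am)$, then $g(z)\le(1+\delta)Am$. By Lemma~\ref{lem:geo}(a),
\[
\Phi(z)\le(1+\delta)\,z^\top Am\le\tfrac12(1-\delta^2)\,[\Phi(z)+\Phi(m)],
\]
and therefore $\Phi(z)\le(1-\delta^2)\Phi(m)$.

The function $\phi(y)/y^q$ extends to a positive continuous function on $[0,1]$. Consequently
\[
\phi(\min\{1,y+y'\})\le(1+\delta^2/2)\,\phi(y)+C(y')^q\qquad(0\le y\le1,\ y'\ge0),
\]
as one sees by treating $y'\le cy$ and $y'>cy$ separately. Using (\ref{eq:kern}), (\ref{eq:m}) and Jensen's inequality, we get
\[
\Phi(m(t+1))\le(1-\delta^2/2)\,\Phi(m(t))+C\eta\sum_{k=1}^{t+1}\kappa^k\,\Phi(m(t+1-k)).
\]
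By induction, $\Phi(m(t))\le CN(1-\delta^2/4)^t$. Now apply (\ref{eq:ext}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyst}(a)]
If $n\ge K$, then $\omega(A)\le\Lambda(A)\le(\log N)^{-C}$, and Theorem~\ref{thm:window}(a) applies.

If $n<K$, then by (\ref{eq:b}) we can make $bn^\beta$ smaller than any prescribed power of $1/\log N$ by choosing $C$. In particular $\eta=o(1)$ and $\omega^r\le b\le1$. Let $\nu_t=\|m(t)\|_q$, with $\delta=1/2$, and let $\nu=C(Ln\omega)^r$. We use the three bounds
\[
\|h(\tfrac32Ay)\|_q\le C\|Ay\|_p^r,\qquad \|Am(0)\|_p\le n\omega,\qquad
\|M_km(0)\|_q\le n\eta\kappa^k\omega/\mu\le\nu\kappa^k.
\]
They give $\nu_1\le\nu/2$ and, for $t\ge1$,
\[
\nu_{t+1}\le C(\mu\nu_t)^r+\eta\sum_{k=1}^{t}\kappa^k\nu_{t+1-k}+\nu\kappa^{t+1}.
\]
Since $\mu^r\nu^\beta=CL^{r\beta}(bn^\beta)^r=o(1)$, induction gives $\nu_t\le\nu2^{-t}$ for $t\ge1$. As $\nu\le N^C$, the result follows from (\ref{eq:ext}).
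\end{proof}

\section{Self-sustained activity}

On a bipartite network, the free dynamics splits into two independent processes, one started from each side. Each of them, run alone, coincides with the refractory dynamics. If their union survives with probability at least $1-N^{-2}$, one of them survives with probability at least $1-1/N$. It therefore suffices to prove Theorems~\ref{thm:hyst}(c) and~\ref{thm:window}(b) for the free dynamics, with failure probability $N^{-2}$.

\begin{proof}[Proof of Theorem~\ref{thm:window}(b)]
By monotonicity we may scale $A$ down so that $\LM=1+\delta$, and then $\Lambda\le C$. Choose $y\ne0$ with $y^\top Ay\ge(2+\delta)\sum_iG(y_i)$, and recall that $G(y_i)\ge cy_i^q$. We delete two kinds of links.

First delete the links with $y_i,y_j\le\zeta$, where $\zeta$ is a small constant. Applying the definition of $\Lambda$ to the vector $y1_{y\le\zeta}/\zeta$ shows that they contribute at most $\Lambda\zeta^{2-q}\|y\|_q^q$ to $y^\top Ay$.

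Next delete the remaining links with $LA_{ij}>\min(y_i,y_j)^{1/r}$. They contribute at most
\[
2\sum_{i:\,y_i>\zeta}y_i\sum_jA_{ij}(LA_{ij})^r\le2L^r\omega^p\zeta^{1-q}\|y\|_q^q=o(\|y\|_q^q).
\]
So the resulting matrix $A'$ satisfies $y^\top A'y\ge(2+\delta/2)\sum_iG(y_i)$.

For a small constant $\epsilon>0$, the function
\[
\Psi(w)=\tfrac12w^\top A'w-(1+\epsilon)\sum_i\big[G(w_i)+\epsilon y_i^{1/r}w_i\big]
\]
is positive at $w=y$. Any maximizer $w$ on $[0,1]^N$ is therefore nonzero. Wherever $w_i>0$, it satisfies
\[
(A'w)_i\ge(1+\epsilon)\big[g(w_i)+\epsilon y_i^{1/r}\big].
\]
In particular, every entry in row $i$ of $A'$ is at most $(A'w)_i/(\epsilon L)$.

Let $\xi_j(t)=1\{U_j(t)<w_j\}$. By the Chernoff bound, except with probability $2NTe^{-cL}\le N^{-2}$, we have $(A'\xi(t))_i\ge g(w_i)>0$ for all such $i$ and all $t\le T$. On this event $\xi(t)\ne0$. Starting with all nodes excited, induction gives $x(t)\ge\xi(t)$ for $t\le T$.
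\end{proof}

\begin{lemma}\label{lem:surv}
(a) If $A_{ij}\ge u_*$, the activity started from node $i$ lasts forever. If $A(Z,Z)\ge4u_*|Z|$ for a nonempty set $Z$, the activity started from some state lasts forever.

(b) There is a constant $C_1\ge1$ with the following property. Suppose all weights are at most $1/L$. Let $S\ne\emptyset$ and $Z$ be sets such that $I=A1_S$ satisfies $\sum_{j\notin Z}I_jh(I_j)\ge C_1|S|$. Then for some nonempty $S'\subseteq S$, starting from $1_{S'}$, with probability at least $1-N^{-2}$:
\begin{itemize}
\item the free dynamics survives until time $T$;
\item if $S\subseteq Z$, the refractory dynamics survives until time $T$, unless $h((Ax(t))_j)>1/2$ for some $j\notin Z$ and $t\le T$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In the first case, $i$ and $j$ fire alternately. In the second, some cut of $Z$ has weight at least $u_*|Z|$. Repeatedly remove nodes whose remaining weight across the cut is below $u_*$. This cannot remove all the weight. Excite one side of what remains, and the two sides fire alternately forever.

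(b) Let $H(u)=\int_0^uh$, which is at least $c\,uh(u)$, and let $F(S)=\sum_{j\notin Z}H((A1_S)_j)$. For large $C_1$, we have $F(S)\ge4u_*|S|$. Let $S'\subseteq S$ be a minimal nonempty set with this property, and let $I'=A1_{S'}$. By convexity of $H$, every $i\in S'$ satisfies
\[
\sum_{j\notin Z}A_{ij}h(I'_j)\ge F(S')-F(S'\setminus\{i\})\ge4u_*.
\]
Hence the sum
\[
\sum_{j\notin Z}A_{ij}\,1\{U_j(t)>\tfrac12,\ U_j(t+1)\le h(I'_j)\}
\]
has mean at least $2u_*$. By the Chernoff bound, it is at least $u_*$ for all $i\in S'$ and $t\le T$, except with probability $N^{-2}$.

Suppose $S'$ fires at an even time $t$. In the refractory case, a node $j\notin Z$ with $U_j(t)>1/2$ is at rest at time $t$, unless the stated exception has occurred. So in both cases every $j$ counted in the sum fires at time $t+1$. Each node of $S'$ then has input at least $u_*$, and in the refractory case it is at rest. Thus $S'$ fires again at time $t+2$.
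\end{proof}

Call a nonempty set $S$ a \emph{witness} for $A$ if $I=A1_S$ satisfies $\sum_jI_jh(I_j)\ge2C_1|S|$. A witness remains one when weights increase. A disjoint union of witnesses is a witness, because $uh(u)$ is superadditive. Moreover,
\begin{equation}
\Lambda(A)\ge C\log^2N\quad\Longrightarrow\quad A\text{ has a witness}.
\label{eq:wit}
\end{equation}
Indeed, $\Gamma$ is then larger than any prescribed constant, by Lemma~\ref{lem:geo}(b). Let $S,S'$ attain it, and put $\tau=(|S|/|S'|)^{1/p}\le1$. Then $\sum_{j\in S'}I_j=\Gamma\tau|S'|$. Discarding the terms with $I_j<\tau$ gives
\[
\sum_jI_jh(I_j)\ge(\Gamma-1)\,\tau h(\tau)\,|S'|\ge c(\Gamma-1)|S|.
\]

\begin{proof}[Proof of Theorem~\ref{thm:hyst}(c)]
Take $\sigma=C\log^2N/\Lambda(W)$ for the first bound and $\sigma=C/\omega(W)$ for the second. If a weight of $A=\sigma W$ exceeds $1/L$, Lemma~\ref{lem:surv}(a) applies at coupling $u_*L\sigma$.

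Otherwise use Lemma~\ref{lem:surv}(b) with $Z=\emptyset$. For the first bound, $S$ is the witness from (\ref{eq:wit}). For the second, $S=\{i\}$ with $i$ attaining $\omega$, since $\sum_jA_{ij}h(A_{ij})\ge c\,\omega(A)^p$. Finally, $\Lambda/\omega=K^{1/q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyst}(b)]
We must exclude the exception in Lemma~\ref{lem:surv}(b). To do so we choose a coupling at which the largest witness cannot ignite anything much larger than itself.

Let $D=(\log N)^{C_2}$ with $C_2$ large, and let $k=\lceil(\log N/\log\log N)^{1/2}\rceil$. Let $n(\sigma)$ be the largest size of a witness for $\sigma W$. It is nondecreasing, it is at most $N$, and $n(D/\Lambda(W))\ge1$ by (\ref{eq:wit}). So for some $\sigma=D^l/\Lambda(W)$ with $1\le l\le k$,
\[
n(D\sigma)\le N^{1/k}n(\sigma).
\]
Put $A=\sigma W$. As in the previous proof, we may assume that all its weights are at most $1/L$.

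Let $S$ and $S^*$ be largest witnesses for $A$ and $DA$. Put $Y=S\cup S^*$, so that $|Y|\le2N^{1/k}|S|$. Let $A'$ be $A$ with all links touching $Y$ deleted. A witness for $DA'$, with $Y$ removed from it, would be a witness for $DA$ disjoint from $S^*$. This contradicts maximality, so (\ref{eq:wit}) gives $\Lambda(2A')\le C\log^2N/D$. For the matrix $2A'$, the quantities $\eta$, $\bar\Lambda$ and $L\omega$ are therefore all $o(1)$.

Let $v=\min\{1,\,1_Y+h(2A1_Y)\}$. Every state $x$ satisfies $h(Ax)\le v+h(2A'x)$. By Lemma~\ref{lem:geo}(d) and $\Lambda(A)\le D^k$, we have $\|v\|_q^q\le D^{Ck}|Y|$.

Apply Lemma~\ref{lem:dom} to $2A'$ with this $v$, with $\delta=1/2$ and with $m(0)=v$. This covers every initial state supported in $S$. By induction, $m(t)$ is nondecreasing in $t$. By Lemma~\ref{lem:geo}(d) and (\ref{eq:kern}), $\|m(t+1)\|_q\le\|v\|_q+o(1)\|m(t)\|_q$, so $\|m(t)\|_q\le2\|v\|_q$. Hence the set $Z=\{j:\sup_tm_j(t)>1/4\}$ contains $S$ and satisfies
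\[
|Z|\le8^q\|v\|_q^q\le\Theta|S|,\qquad\Theta=\exp\big(C\sqrt{\log N\log\log N}\big).
\]
On $\mathcal E$, for all $j\notin Z$ and $t\le T$, we have $h((Ax(t))_j)\le m_j(t+1)+o(1)\le1/2$.

Let $I=A1_S$. If $\sum_{j\notin Z}I_jh(I_j)\ge C_1|S|$, Lemma~\ref{lem:surv}(b) gives a sustained state at coupling $\sigma$. Otherwise, since $S$ is a witness,
\[
A(Z,Z)\ge\sum_{j\in Z}I_jh(I_j)\ge|S|\ge|Z|/\Theta,
\]
and Lemma~\ref{lem:surv}(a) applies at coupling $4u_*\Theta\sigma$. In all cases $\sII\Lambda(W)\le CL\Theta D^k$, which is the claimed bound.
\end{proof}

\section{Optimality and scale-free networks}

\begin{proof}[Proof of Proposition~\ref{prop:opt}(a)]
Here $k\le\Lambda(W)\le\lambda(W)\le2k$, and $K$ is of order $k$. Since $h(u)\le Cu$, the expected number of excited nodes is multiplied by at most $C\sigma k$ per step. So $\sII\ge c/k$. Lemma~\ref{lem:surv}(a) gives $\sII\le4u_*/k$, and Theorem~\ref{thm:hyst}(a) gives the lower bound on $\sI$.

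For the upper bound, start the refractory dynamics from one node. While the excited set $X$ is nonempty, at least $k/2$ links join it to resting nodes. This is clear at time $0$ and when $|X|\le k/2$. Otherwise it holds because each member of $X$ has a neighbor that fired one step earlier and now rests.

Let $d_j$ be the number of excited neighbors of a resting node $j$, so that $\sum_jd_j\ge k/2$. Either some $\sigma d_j\ge u_*$, or $h(\sigma d_j)\ge c\sigma^rd_j$ for all $j$. The probability of extinction in one step is thus at most $e^{-c\sigma^rk}$, and $\sigma^rk=C\log^2N$ suffices.

For the upper exponent, let $W$ consist of one link of weight $1$ and a disjoint balanced complete bipartite graph with equal weights and row sums $\rho=N^{\beta/r}$. Then $\Lambda=\rho$ and $\omega=1$, so $K^{1/q}=\rho$. We have $\sII\le u_*/\rho$. Theorem~\ref{thm:hyst}(a), applied to each component with the other nodes left isolated, gives $\sI\ge(\log N)^{-C}$.
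\end{proof}

For (b) and (c) it suffices to give examples for the free dynamics. Indeed, the bipartite double cover has the same $\omega$, and by Lemma~\ref{lem:geo}(a) the same $\Lambda$, $\Lsp$ and $\LM$. Its free dynamics consists of two independent copies of the original one.

\begin{proof}[Proof of Proposition~\ref{prop:opt}(b)]
The balanced complete bipartite graph with equal weights and row sums $\lambda$ has $\Lsp=\lambda\max_yy/g(y)$. If this equals $1+\delta$, some constant vector $w>0$ satisfies $Aw=(1+\delta)g(w)$. The last paragraph of the proof of Theorem~\ref{thm:window}(b) then gives survival.

For the second example, let $\lambda_{\rm M}=\min_y2G(y)/y^2$. Then
\[
H(u)=\max_{0\le y\le1}[uy-G(y)]\le u^2/(2\lambda_{\rm M}).
\]
Fix a small $\epsilon>0$ and put $\lambda_0=(1-\epsilon)\lambda_{\rm M}$. Solve $V'=(V^2-2\lambda_0H(V))^{1/2}$ with $V(0)=1$. Since $\sqrt\epsilon\,V\le V'\le V$, the solution increases from $0$ to $\infty$ on $\mathbb R$. It satisfies $V''=V-\lambda_0h(V)$.

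Let $\chi(s)=e^{-|s|}/2$. The function $V-\lambda_0\,\chi*h(V)$ equals its own second derivative, is bounded at $-\infty$, and tends to $+\infty$ at $+\infty$. It is therefore a positive multiple of $e^s$, so $\lambda_0\,\chi*h(V)\le V$.

Place node $i$ at $s_i=i/(\epsilon N)$, and for $i\ne j$ set
\[
A_{ij}=(1-\epsilon)\lambda_0\,\chi(s_i-s_j)/(\epsilon N).
\]
Testing with a constant vector gives $\LM\ge(1-\epsilon)^3-o(1)$. By Hoeffding's inequality, all inputs up to time $T$ are within $N^{-1/4}$ of their conditional means, except with probability $N^{-3}$.

Suppose the input of every node $i$ is at most $V(s_i-a)$, with $a$ bounded. One step later it is at most
\[
(1-\epsilon)V(s_i-a)+o(1)\le e^{-\epsilon}V(s_i-a)\le V(s_i-a-\epsilon).
\]
The supposition holds initially for some constant $a<0$. So after boundedly many steps all inputs are below a constant $u_0$, chosen so that $h(u)\le u/(2\lambda_{\rm M})$ on $[0,u_0]$. The row sums are at most $\lambda_{\rm M}$. Hence the inputs stay below $u_0$, and the expected number of excited nodes halves at each step.
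\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}(c)]
Take $n=2^{3k}$ leaves. For each level $a\in\{k+1,\dots,2k\}$, divide them into $n_a=n2^{-a}$ blocks of size $2^a$. Give each block a hub, joined to its leaves with weight $2^{-a/p}$. Add a root $o$, joined to each leaf with weight $n^{-1/p}$ and to each hub of level $a$ with weight $(kn_a)^{-1/p}$. This defines $W$, and $k$ is of order $\log N$.

We first check that $\Lambda(W)\le C$. The links at $o$ contribute at most $Cy_o\|y\|_q\le C\|y\|_q^q$ to $y^\top Wy$. Let $Q$ be the matrix of weights from hubs to leaves. The weights at a leaf form a geometric sequence, so $\|Q1_S\|_p^p\le C|S|$ for every set $S$. Integrating over the level sets of $y$ gives
\[
\|Qy\|_p\le C\int_0^1(\|y\|_q/s)^{q/p}\,ds\le C\|y\|_q^{1/r}.
\]
Hence $y^\top Qy\le C\|y\|_q^q$.

Now take $\sigma=Ck^{-1/(p(2r+1))}$ and suppose that $o$ fires. Each of the next two statements fails with probability at most $e^{-N^c}$, by the Chernoff bound.

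One step later, at least $c\sigma^rk^{-1/q}n_a^{1/p}$ hubs fire at every level $a$. One step after that, since $u^r$ is superadditive, the number of firing leaves is at least
\[
c\sum_a\sigma^{2r}k^{-1/q}n_a^{1/p}2^{a/p}=c\,\sigma^{2r}(kn)^{1/p}.
\]
The input of $o$ is then at least $c\sigma^{2r+1}k^{1/p}\ge u_*$, so $o$ fires again. Thus the seed $o$ is sustained, while $\Lambda(\sigma W)\le(\log N)^{-c}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sf}]
All statements about the graph hold with probability tending to one. The maximum degree $\Delta$ is of order $\sqrt N$, and $\omega=\Delta^{1/p}$. The first $n_0=\lfloor N^{(3-\gamma)/2}\rfloor$ nodes form a clique, so $\Lambda\ge\max(n_0-1,\omega)$.

Let $|S|=s\le s'=|S'|$. Since $\sum_iw_i^2\le CNn_0$, the Cauchy--Schwarz inequality gives $\mathbb EW(S,S')\le Cn_0\sqrt{ss'}$. The upper-tail Chernoff bound and a union bound give $W(S,S')\le2\,\mathbb EW(S,S')+Cs'\log N$ for all such pairs. Also $W(S,S')\le\Delta s$. Therefore
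\[
W(S,S')\le Cn_0\,s^{1/p}(s')^{1/q}+(\Delta s)^{1/p}(Cs'\log N)^{1/q}.
\]
By Lemma~\ref{lem:geo}(b), $\Lambda=\max(N^{(3-\gamma)/2},N^{1/(2p)})$ up to powers of $\log N$.

If $\gamma<\gamma_c$, then $K\ge N^c$, and parts (a) and (b) of Theorem~\ref{thm:hyst} give $\sI/\sII\ge N^c$.

If $\gamma\ge\gamma_c$, Theorem~\ref{thm:hyst}(a) gives $\sII\ge N^{-1/(2p)}(\log N)^{-C}$. Node $1$ has at least $c\sqrt N$ neighbors among the nodes $j>N/2$, and all of these nodes have degree at most $\log N$. At $\sigma=CN^{-1/(2p)}$ their inputs are always $o(1)$. Lemma~\ref{lem:surv}(b), with $S=\{1\}$ and $Z=\{j\le N/2\}$, then gives $\sI\le CN^{-1/(2p)}$ for both dynamics.
\end{proof}

\end{document}
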